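# When multiple descents return: Sample-wise monotonicity of finite subsample ensembles

Claude

*Autonomous unpublished manuscript*

## 1 Motivation and summary of contributions

The prediction risk of many high-dimensional procedures can rise with the sample size. Patil, Kuchibhotla, Wei and Rinaldo [1, 2] remove this behavior asymptotically by fitting the procedure on subsamples of many sizes and choosing a size by cross-validation. Their guarantee uses one subsample of each size. They also average $M>1$ subsample fits, a form of bagging, and report without proof that the risk remains monotone in their experiments.

Later work proved monotonicity of the tuned *squared* risk for ridge and ridgeless ensembles [3] and for ensembles of regularized M-estimators [4]. The general predictors treated in [3] are assumed to have deterministic limiting ensemble risks. Separately, adding *members* to an exchangeable ensemble never hurts under a convex loss [5]. This suggests asking: *for which losses does adding data never hurt an ensemble of $M$ subsample fits, whatever the base procedure?*

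Convexity is not enough. For deterministic, permutation-invariant base procedures and independently drawn subsamples, we prove the following.

- **The criterion.** For a continuous loss and any fixed $M\ge2$, the expected risk always decreases with the sample size if and only if the second derivative of the loss is a Laplace transform. The log loss of averaged probabilities qualifies. The logistic loss of averaged logits does not.
- **The size of the failure.** We identify the worst-case increase exactly. For predictions in $[-1,1]$, it is asymptotic to $(8\pi M)^{-1/2}$ for the loss $|t|$, and of order $M^{-2}$ for the logistic loss.
- **Failure for least squares.** When ensemble risks concentrate, the same criterion governs the cross-validated procedure of [1]. Under absolute loss, that procedure is non-monotone even for minimum-norm least squares, on a sparse design constructed for the given $M$.
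- **Failure under squared loss.** Without concentration of the ensemble risks, a specially constructed base procedure with constant risk can be "monotonized" into any prescribed continuous curve in a fixed range.

Section 2 treats finite samples, Section 3 treats the cross-validated procedure, and Section 4 contains the proofs.

## 2 General ensembles and the role of the loss

Let $\mathcal D_n$ consist of $n$ i.i.d. observations $(X_i,Y_i)\in\mathbb R^p\times\mathcal Y$. Predictions lie in an interval $I$, and $\ell:\mathcal Y\times I\to[0,\infty)$ is a loss. A base procedure $\widetilde f$ is a deterministic, permutation-invariant map from datasets to predictors. For independent uniform $k$-subsets $S_1,\dots,S_M$ of $\{1,\dots,n\}$, put
$$\widehat f_{M,k,n}=\frac1M\sum_{j=1}^M\widetilde f(\cdot\,;\mathcal D_{S_j}).$$
We call $\mathcal D_n$ the *pool*. Let $R(\widehat f)$ be the prediction risk given the data and the subsamples, and let $\overline R_M(k,n)=\mathbb E R(\widehat f_{M,k,n})$.

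For $\phi:I\to\mathbb R$ and a finitely supported law $\mu$ on $I$, define
$$\Psi_M(\mu)=\mathbb E\,\phi\Big(\frac{T_1+\dots+T_M}{M}\Big),\qquad T_j\overset{\text{iid}}\sim\mu .$$
The failure of $\Psi_M$ to be convex is measured by
$$\delta_M(\phi)=\sup\Big\{\Psi_M\Big(\sum_a\pi_a\mu_a\Big)-\sum_a\pi_a\Psi_M(\mu_a)\Big\},$$
where the supremum is over finite mixtures of finitely supported laws. Set $\delta_M(\ell)=\sup_y\delta_M(\ell(y,\cdot))$.

**Theorem 1.** *For every base procedure, every distribution and all $k\le n\le n'$,*
$$\overline R_M(k,n')\le\overline R_M(k,n)+\delta_M(\ell).$$
*For no loss and no $M$ can $\delta_M(\ell)$ be replaced by a smaller constant.*

To evaluate $\delta_M$ for smooth $\phi$, write $H_r(t)=\big(\phi^{(a+b+2)}(t)\big)_{0\le a,b\le r}$.

**Theorem 2.** *Let $M\ge2$.*

*(a) If $\phi$ is continuous, then $\delta_M(\phi)=0$ if and only if, on the interior of $I$,*
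$$\phi''(t)=\int_{\mathbb R}e^{\theta t}\,\omega(d\theta)\quad\text{for some measure }\omega\ge0.\tag{1}$$

*(b) If $I=[-1,1]$ and $\phi(t)=|t|$, then $|\delta_M(\phi)-(8\pi M)^{-1/2}|\le6/M$.*

*(c) Let $I=[-1,1]$, $\phi\in C^\infty(I)$ and $r\ge1$. If $H_{r-1}$ is positive definite throughout $I$, then $\delta_M(\phi)\le CM^{-2r}$. If $H_r$ has a negative eigenvalue somewhere in $I$, then $\delta_M(\phi)\ge cM^{-2r}$. Here $c,C>0$ depend only on $\phi$ and $r$.*

**Remarks:** (1) Condition (1) holds for the squared, exponential and Poisson losses. It also holds for $-\log t$ and $-\log(1-t)$ on $(0,1)$, since $t^{-2}=\int_0^\infty se^{-st}ds$. It fails for the absolute, hinge and Huber losses on $\mathbb R$, which are not analytic. It fails for $\log(1+e^{-t})$, where $\det H_1=(\phi'')^2(\log\phi'')''<0$. For this last loss, part (c) applies with $r=1$.

(2) Comparing with the infinite ensemble gives only $\delta_M=O(1/M)$ for smooth convex losses. Part (c) shows that the true order is at most $M^{-2}$ when $\phi''>0$. Every order $M^{-2r}$ occurs: take $\phi''(t)=\sum_{j=1}^re^{jt}-\varepsilon e^{-t}$ with $\varepsilon$ small.

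(3) The inequality in Theorem 1 uses the averaging argument familiar from U-statistics [6]. The analytic equivalence in part (a) is close to classical results on Hoeffding's inequality for sums [7; 8, Ch. 7], and we claim no novelty for it. What is new is that bagging attains the whole defect $\delta_M$, the evaluation of that defect, and the consequences below.

## 3 Bagged risk monotonization in high dimensions

We recall the procedure of [1]. Split $n=n_{\rm tr}+n_{\rm te}$, with $n_{\rm te}=o(n)$ and $n_{\rm te}/\log n\to\infty$, and fix $\nu\in[0,1)$. For $1\le\xi\le\lceil n_{\rm tr}/\lfloor n^\nu\rfloor-2\rceil$, let $k_\xi=n_{\rm tr}-\xi\lfloor n^\nu\rfloor$. Form $\widehat f^\xi=\widehat f_{M,k_\xi,n_{\rm tr}}$ with independent subsamples for different $\xi$. The output $\widetilde f^{\rm mon}_M$ is the candidate with the smallest median-of-means test error.

Let $\widehat\sigma^2$ be the largest conditional second moment of a candidate's loss. By [1, Theorem 1], with probability at least $1-n^{-3}$ the selected risk exceeds the smallest candidate risk by at most $C\widehat\sigma\sqrt{\log n/n_{\rm te}}$. Hence, when $\widehat\sigma=O_p(1)$,
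$$R(\widetilde f^{\rm mon}_M)=\min_\xi R(\widehat f^\xi)+o_p(1).\tag{2}$$

Throughout this section $M$ is fixed, $n,p\to\infty$, and the distribution depends on $p$ but not on $n$. Monotonicity means that the limiting risk is non-decreasing in $\gamma=\lim p/n$. We first assume that ensemble risks concentrate.

**Condition (C).** There is a continuous $R^{\det}_M:(0,\infty)\times[0,1]\to[0,\infty)$ such that, whenever $p/n\to\gamma\in(0,\infty)$, we have $\widehat\sigma=O_p(1)$ and
$$\mathbb E\max_{1\le k<n}\big|R(\widehat f_{M,k,n})-R_M^{\det}(\gamma,k/n)\big|\to0 .$$

Under (C), write $L_M(\gamma)=\min_{\rho\in[0,1]}R_M^{\det}(\gamma,\rho)$.

**Theorem 3.** *(a) Under (C), $R(\widetilde f_M^{\rm mon})\xrightarrow{p}L_M(\gamma)$, and $L_M(\gamma')\le L_M(\gamma)+\delta_M(\ell)$ for all $\gamma'<\gamma$.*

*(b) Let $0\le\Delta<\delta_M(\ell)$. There are a base procedure and a model with Gaussian features satisfying (C), and ratios $\gamma_1>\gamma_1'>\gamma_2>\gamma_2'>\cdots$, such that $L_M(\gamma_i')>L_M(\gamma_i)+\Delta$ for every $i$.*

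Thus, for a continuous loss and $M\ge2$, the procedure is monotone in every problem satisfying (C) exactly when each $\ell(y,\cdot)$ satisfies (1). Otherwise its risk can have infinitely many descents.

The base procedure in part (b) is artificial. The next result uses minimum $\ell_2$-norm least squares (MNLS), the example of [1].

**Theorem 4.** *Take MNLS as the base procedure and $\ell(y,t)=|y-t|$. For every $M\ge2$ there is a noiseless linear model with bounded, sparse features that satisfies (C) for every ensemble size and has the following property. For some $\gamma'<\gamma$,*
$$L_M(\gamma')\ge\max\{1.1,\;M^{1/4}/2\}\,L_M(\gamma)\qquad\text{and}\qquad L_M(\gamma')\ge0.99\,L_1(\gamma')>0 .$$

In this model, more data multiplies the tuned risk by a factor that grows with $M$, and erases almost all the benefit of averaging. The same model is monotone under squared loss.

Finally we drop (C), keeping a deterministic risk profile for the base procedure as in [1].

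**Theorem 5.** *Let $X\sim N(0,I_p)$ and $Y\sim N(0,\sigma^2)$ be independent, and let the loss be squared error. Let $h:(0,\infty)\to[0,1/2]$ be continuous. There is a base procedure, depending on $h$ and $\nu$, that returns linear predictors with risk exactly $\sigma^2+1$ on every dataset, and such that*
$$R(\widetilde f_M^{\rm mon})\xrightarrow{p}\sigma^2+h(\gamma)\qquad\text{for every fixed }M\ge2\text{ and }\gamma\in(0,\infty).$$

**Remarks:** (1) In Theorem 5, the expected risk at each fixed subsample size is non-increasing in $n$, by Theorems 1 and 2. The failure comes from selection: cross-validation finds rare lucky ensembles, and these disappear as the pool grows. So a concentration hypothesis on ensembles, such as that of [3], cannot simply be replaced by one on a single fit.

(2) Tuning the pool size as well repairs both failures. For every pair $k\le m$ of multiples of $\lfloor p^\nu\rfloor$, draw one ensemble from the first $m$ observations. Then select among those with $m\le n_{\rm tr}$. These $O(n^2)$ candidates form nested families as $n$ grows. If $\widehat\sigma=O_p(1)$, then (2) shows that the selected risk at $\gamma'<\gamma$ is at most that at $\gamma$ plus $o_p(1)$, for any loss.

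## 4 Proofs

### 4.1 Proofs of the upper bounds in Theorems 1 and 3

Fix the data $\mathcal D_{n'}$ and a test point $(x,y)$, and let $\phi=\ell(y,\cdot)$. For $A\subseteq\{1,\dots,n'\}$, let $\mu_A$ be the law of $\widetilde f(x;\mathcal D_S)$ when $S$ is a uniform $k$-subset of $A$. Averaged over its subsamples, the ensemble drawn from $A$ has loss $\Psi_M(\mu_A)$.

A uniform $k$-subset of a uniform $n$-subset is uniform. So $\mu_{\{1,\dots,n'\}}$ is the average of the $\mu_A$ with $|A|=n$, and
$$\Psi_M(\mu_{\{1,\dots,n'\}})\le\binom{n'}{n}^{-1}\sum_{|A|=n}\Psi_M(\mu_A)+\delta_M(\ell).$$
Taking expectations gives the inequality in Theorem 1.

For Theorem 3(a), the ratios $k_\xi/n_{\rm tr}$ become dense in $[0,1]$, so (C) and (2) give the limit. For $\rho\in(0,1)$, apply Theorem 1 with $n=\lfloor p/\gamma\rfloor$, $n'=\lfloor p/\gamma'\rfloor$ and $k=\lfloor\rho n\rfloor$. In the limit,
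$$R_M^{\det}(\gamma',\rho\gamma'/\gamma)\le R^{\det}_M(\gamma,\rho)+\delta_M(\ell).$$
Take the infimum over $\rho$ and use continuity. ∎

### 4.2 Proof of Theorem 2

Let $\tau$ be a finitely supported signed measure of total mass zero, and let $F(u)=\tau((-\infty,u])$. Suppose $\mu+s\tau$ is a probability measure. Put $C_s=(T_3+\dots+T_M)/M$, with $T_j$ i.i.d. from $\mu+s\tau$. Then
$$\frac{d^2}{ds^2}\Psi_M(\mu+s\tau)=M(M-1)\,\mathbb E\iint\phi\Big(C_s+\frac{u+v}M\Big)\tau(du)\tau(dv).\tag{3}$$
If $\phi\in C^2$, two integrations by parts turn the right side into $(1-1/M)\,\mathbb EQ(C_s)$, where
$$Q(c)=\iint\phi''\Big(c+\frac{u+v}M\Big)F(u)F(v)\,du\,dv .$$

**Part (a).** Under (1),
$$Q(c)=\int e^{\theta c}\Big(\int e^{\theta u/M}F(u)\,du\Big)^2\omega(d\theta)\ge0 .$$
So $\Psi_M$ is convex on laws supported in the interior of $I$, and by continuity of $\phi$ on all finitely supported laws.

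For the converse we use the Bernstein–Widder theorem [9]. It states that a continuous function $\psi$ on an open interval is the Laplace transform of a nonnegative measure if and only if all matrices $(\psi((t_i+t_j)/2))$ are positive semidefinite.

Suppose $\Psi_M$ is convex, and fix an interior point $c$ of $I$. Apply (3) at $s=0$, where $\mu$ charges the support of $\tau$, and let the weights of $\mu$ tend to those of the point mass at $c$. After an affine change of variables, we obtain an open interval $J\ni c/2$ such that
$$\sum_{i,j}\tau_i\tau_j\,\phi(s_i+s_j)\ge0\qquad\text{whenever }s_i\in J\text{ and }\sum_i\tau_i=0 .$$
A mollification $\phi_\varepsilon$ inherits this property on a slightly smaller interval. Taking difference quotients shows that $(\phi_\varepsilon''(s_i+s_j))$ is positive semidefinite. Its $2\times2$ minors show that $\phi''_\varepsilon$ is midpoint convex, hence convex.

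Therefore the distribution $\phi''$ has nonnegative second derivative on $J+J$, so it is a convex, continuous function there. Letting $\varepsilon\to0$ and applying the Bernstein–Widder theorem gives (1) near $c$. A Laplace transform on an open interval determines its measure, so $\omega$ does not depend on $c$.

**Part (b).** Let $\mu$ have mean $a$, variance $v$ and second moment $m\le1$. For $G\sim N(0,1)$, put $g(a,s)=\mathbb E|a+sG/\sqrt M|$. This function is jointly convex, and for $s>0$,
$$\partial_sg=\sqrt{2/(\pi M)}\;e^{-Ma^2/(2s^2)}.$$

By [10], a standardized sum of $M$ i.i.d. copies of $T$ is within $\mathbb E|T-a|^3/(v^{3/2}\sqrt M)$ of $G$ in Wasserstein-1 distance. Since $|T-a|\le2$, this gives $|\Psi_M(\mu)-g(a,\sqrt v)|\le2/M$. Since $\sqrt m-\sqrt v\le|a|$, we also have
$$|g(a,\sqrt m)-g(a,\sqrt v)|\le\sqrt{2/(\pi M)}\,|a|e^{-Ma^2/2}\le1/M .$$
It remains to show that $\mu\mapsto g(a,\sqrt m)$ has convexity defect exactly $(8\pi M)^{-1/2}$.

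The map $\mu\mapsto g(a,m)$ is convex, and $0\le\sqrt m-m\le1/4$. Hence
$$g(a,m)\le g(a,\sqrt m)\le g(a,m)+\tfrac14\sqrt{2/(\pi M)},$$
which bounds the defect from above. Equality holds when we mix the point mass at $0$, with weight $3/4$, and the uniform law on $\{\pm1\}$, with weight $1/4$.

**Part (c).** Let $z_a=(a!M^a)^{-1}\int u^aF(u)\,du$. For smooth $\psi$, Taylor's formula gives
$$\int\psi(c+u/M)F(u)\,du=\sum_{a<j}z_a\psi^{(a)}(c)+M^{-j}\int\psi^{(j)}(c+u/M)\,\eta_j(du).$$
Here $\eta_j$ is a signed measure on $[-1,1]$ that depends only on $F$ and $j$, with total variation at most $2\|F\|_\infty$. Apply this in both variables of $Q$. With $z=(z_0,\dots,z_{j-1})$, we get
$$Q(c)=z^\top H_{j-1}(c)\,z+O\big(\|z\|M^{-j}+M^{-2j}\big),\tag{4}$$
uniformly over $|c|\le1-2/M$ and over $F$ bounded by a fixed constant.

For the upper bound, take $j=r$. Since $H_{r-1}$ is uniformly positive definite, minimizing over $z$ in (4) gives $Q\ge-CM^{-2r}$ whenever $\tau$ is a difference of probability measures. For a mixture $\bar\mu=\sum_a\pi_a\mu_a$, it follows that
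$$\Psi_M(\mu_a)\ge\Psi_M(\bar\mu)+D\Psi_M(\bar\mu)[\mu_a-\bar\mu]-CM^{-2r}.$$
Averaging over $a$ removes the linear term and proves the bound.

For the lower bound, choose $t_0\in(-1,1)$ and $z^*$ with $z^{*\top}H_r(t_0)z^*<0$. Fix a law $\mu$ with mean $t_0$ that charges exactly $r+2$ points. Let $\tau_M$ be the signed measure on these points with total mass zero and
$$\int u^{a+1}\tau_M(du)=-(a+1)!\,M^{a-r}z_a^*,\qquad0\le a\le r .$$
This is a Vandermonde system with bounded right side. So $\tau_M$ is bounded, and $\mu+s\tau_M$ is a probability measure for $|s|\le s_0$, with $s_0>0$ independent of $M$.

By construction $z=M^{-r}z^*$. Hence (4) with $j=r+1$ gives
$$Q(c)=M^{-2r}\{z^{*\top}H_r(c)z^*+O(1/M)\}.$$
The mean of $\mu+s\tau_M$ is $t_0+O(M^{-r})$, so $C_s\to t_0$ in probability, uniformly in $s$. For large $M$, (3) is therefore at most $-c'M^{-2r}$ on $[-s_0,s_0]$, for some $c'>0$. Mixing $\mu\pm s_0\tau_M$ equally gives $\delta_M\ge c's_0^2M^{-2r}/2$.

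For the finitely many remaining $M$, part (a) gives $\delta_M>0$, because (1) would make $H_r(t_0)$ positive semidefinite. ∎

### 4.3 Proofs of Theorem 3(b) and of sharpness in Theorem 1

We use the following fact here and in Section 4.5. It follows by computing Fourier coefficients.

**Fact.** If $U_1,\dots,U_n$ are i.i.d. uniform on $[0,1)$ and the indicator vectors of $A_1,\dots,A_m$ are linearly independent, then the sums $\sum_{i\in A_j}U_i \bmod 1$ are i.i.d. uniform. In particular, this holds for any two distinct nonempty sets.

Choose $y$ and a mixture $\bar\mu=\sum_a\pi_a\mu_a$ whose defect for $\phi=\ell(y,\cdot)$ exceeds $\Delta$. Let $G,W$ be independent standard normals. Construct a step function $K(G,W)$ as follows: intervals of $G$ select the index $a$ with probability $\pi_a$, and intervals of $W$ then select a value with law $\mu_a$.

For correlation matrices $\Sigma,\Sigma'$, define
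$$\Gamma(\Sigma,\Sigma')=\mathbb E\,\phi\Big(\frac1M\sum_jK(G_j,W_j)\Big),$$
where $(G_j)\sim N(0,\Sigma)$ and $(W_j)\sim N(0,\Sigma')$ are independent. The discontinuities of $K$ lie on finitely many lines of Gaussian measure zero, so $\Gamma$ is continuous.

Let $g(\rho)=\Gamma(\Sigma_\rho,I_M)$, where all off-diagonal entries of $\Sigma_\rho$ equal $\rho$. Then $g(0)=\Psi_M(\bar\mu)$ and $g(1)=\sum_a\pi_a\Psi_M(\mu_a)$. Choose $\kappa\le1/3$ so small that $g(\rho)>g(1)+\Delta$ for $\rho\le3\kappa$. Let $t^*$ maximize $\phi$ over the finitely many averages of $M$ values of $K$, so that $\phi(t^*)\ge\max g$.

Take $X\sim N(0,I_p)$ and $Y\equiv y$. Split coordinates $2,\dots,p$ into two nearly equal blocks, and let $\Phi$ be the normal distribution function. For a sample $S$ of size $k$, define two unit vectors:

- $u_S$ points along the first block of $\sum_{i\in S}X_i$;
- $w_S$ is the image of $\sum_{i\in S}\Phi(X_{i1})\bmod1$ under a fixed measurable map that sends the uniform law to the uniform law on the unit sphere of the second block.

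Put $\chi(\zeta)=\min\{1,\min_{i\ge1}|\zeta\kappa^{-i}-1|/\kappa\}$. This function is continuous and equals $1$ on $[1,\infty]$. Define
$$\widetilde f(x;\mathcal D_S)=\begin{cases}t^*&\text{if }\Phi(x_1)\le\chi(p/k),\\ K(u_S^\top x,\,w_S^\top x)&\text{otherwise.}\end{cases}$$

The ensemble risk is $\chi\,\phi(t^*)+(1-\chi)\,\Gamma(\Sigma,\Sigma')$, where $\chi=\chi(p/k)$ and $\Sigma,\Sigma'$ are the Gram matrices of the $u_{S_j}$ and of the $w_{S_j}$. The Gram matrices matter only for $p<k<n$.

The probability that two subsamples coincide for some $k<n$ is at most $M^2\sum_{k=1}^{n-1}\binom nk^{-1}=O(1/n)$. For distinct subsamples, the Fact makes $w_{S_i}$ and $w_{S_j}$ independent. Concentration for the sphere, for Gaussian inner products and for the hypergeometric law gives, for $i\ne j$,
$$w_{S_i}^\top w_{S_j}=o_p(1),\qquad u_{S_i}^\top u_{S_j}=|S_i\cap S_j|/k+o_p(1)=k/n+o_p(1).$$
The tails are exponentially small in $p$, so these estimates hold uniformly over $p<k<n$. The loss takes finitely many values, so (C) holds with
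$$R_M^{\det}(\gamma,\rho)=\chi(\gamma/\rho)\,\phi(t^*)+(1-\chi(\gamma/\rho))\,g(\rho).$$

At $\gamma_i=\kappa^i$, the choice $\rho=1$ gives $L_M(\gamma_i)\le g(1)$. At $\gamma_i'=2\kappa^{i+1}$, the inequality $\chi(\gamma_i'/\rho)<1$ forces $\gamma_i'/\rho>(1-\kappa)\kappa^i$, and hence $\rho\le3\kappa$. So $L_M(\gamma_i')>g(1)+\Delta$. This proves Theorem 3(b).

For Theorem 1, take $p/k\to\kappa$ and $k/n\to\rho\in(0,1)$. Then $\overline R_M(k,n)\to g(\rho)$. Comparing $\rho$ near $1$ with $\rho$ near $0$ proves sharpness. ∎

### 4.4 Proof of Theorem 4

**The model.** Use $J=\lfloor p/4\rfloor$ blocks of four coordinates, and set any remaining coordinates to zero. Fix a small $\varepsilon>0$ and let $q=1-\varepsilon-2\varepsilon^2$. The vector $X$ is supported on one uniformly chosen block, where it has one of four types.

| Type | Value in the block | Probability |
|---|---|---|
| 1 | $e_1$ | $\varepsilon$ |
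| 2 | $e_1+e_2+e_3$ | $\varepsilon^2$ |
| 3 | $\varepsilon^{-3}(5e_1-2e_2)$ | $\varepsilon^2$ |
| 4 | $e_4$ | $q$ |

Let $Y=X^\top\beta$, where $\beta=e_3+\varepsilon2^{q/\varepsilon}e_4$ in every block. MNLS projects $\beta$ onto the span of the observed features. In each block, the fit depends only on which types are present. In particular, the loss is bounded for fixed $\varepsilon$.

**Condition (C).** Fix the subsamples. Changing one observation affects at most two blocks, and so changes the risk by $O(1/J)$. By the bounded differences inequality, the risk is within any fixed tolerance of its conditional mean, except with probability exponentially small in $p$.

Let $\rho=k/n$. For $A\subseteq\{1,\dots,M\}$, count the indices that belong to exactly the subsamples in $A$. This count is $n\rho^{|A|}(1-\rho)^{M-|A|}+o_p(n)$, again with exponential tails, by repeated hypergeometric concentration.

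Each observation falls in a given block with probability $1/J$. So the counts in that block, classified by type and by $A$, are within $n/J^2$ in total variation of independent Poisson variables. A union bound over $k$ now proves (C), with the following description of the continuous limit.

Put $\Lambda=4\varepsilon/\gamma$ and $\lambda=\rho\Lambda$. In one block, the pool has independent Poisson numbers of points of the four types, with means $\Lambda$, $\varepsilon\Lambda$, $\varepsilon\Lambda$ and $q\Lambda/\varepsilon$. Each point enters each member independently with probability $\rho$. The value $R_M^{\det}(\gamma,\rho)$ is the expected loss in this block.

**Computing the limit.** The $O(\varepsilon)$ terms below are uniform over $\rho\in[0,1]$ and $\Lambda\le1000M$.

A type 4 test point is missed by exactly the members with no type 4 observation, and all these errors have the same sign. Its contribution is $q\varepsilon\exp\{q(\log2-\lambda)/\varepsilon\}$.

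The first three coordinates of a fit are a projection of $e_3$. They have norm at most one, and vanish unless type 2 is present. So test points of types 1 and 2 contribute $O(\varepsilon)$.

A type 3 test point has response $0$, and its loss is $O(\varepsilon^{-3})$. Pools with no type 2 point contribute nothing. Pools with a type 2 point and a further point of type 2 or 3 have probability $O(\varepsilon^2)$, and so contribute $O(\varepsilon)$. The remaining case, with one type 2 point and no type 3 point, has probability $\varepsilon\Lambda e^{-2\varepsilon\Lambda}$.

In that case, let $b_j$ indicate that member $j$ contains the type 2 point. Let $s_j=1$ if member $j$ has no type 1 point, and $s_j=-1$ otherwise. When $b_j=1$, the first three coordinates of the fit are $(1,1,1)/3$ if $s_j=1$ and $(0,1,1)/2$ if $s_j=-1$. So member $j$ predicts $\varepsilon^{-3}b_js_j$. Altogether,
$$R_M^{\det}(\gamma,\rho)=q\varepsilon\,e^{q(\log2-\lambda)/\varepsilon}+G_M+O(\varepsilon),\qquad G_M=\Lambda\,\mathbb E\Big|\frac1M\sum_jb_js_j\Big|.\tag{5}$$
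The $b_j$ are i.i.d. Bernoulli$(\rho)$ and independent of the $s_j$. Moreover, $\mathbb P(s_1=1)=e^{-\lambda}$ and $\mathbb P(s_1=s_2=1)=e^{-\lambda(2-\rho)}$.

**The smaller pool.** Take $\lambda=\log2$, so that the first term of (5) is at most $\varepsilon$. Then $\mathbb Es_1s_2=2^\rho-1\le\rho$, and Cauchy–Schwarz gives
$$G_M\le\{1/(M\rho)+\rho\}^{1/2}\log2 .$$
At $\rho=M^{-1/2}$, this bound is $\sqrt2M^{-1/4}\log2$. Alternatively, averaging over pairs of members gives
$$G_M\le G_2=\{1-\rho(1-2^{\rho-1})\}\log2,$$
which is below $0.86\log2$ at $\rho=1/2$. Choose the better of these two values of $\rho$, and set $\Lambda=(\log2)/\rho$. At the corresponding $\gamma$,
$$L_M(\gamma)\le\min\{0.86,\ \sqrt2M^{-1/4}\}\log2+O(\varepsilon).$$

**The larger pool.** Take $\Lambda=1000M$, which corresponds to some $\gamma'<\gamma$. With $N=\sum_jb_j$, we have $|\sum_jb_js_j|\ge N-N(N-1)$. Hence, for $\lambda\le2$,
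$$G_M\ge\lambda-(M-1)\lambda^2/\Lambda\ge\lambda-0.004 .$$
For $\lambda\ge2$, Jensen's inequality gives $G_M\ge\lambda(1-2e^{-\lambda})>1$. For $\lambda\le\log2-\sqrt\varepsilon$, the first term of (5) tends to infinity uniformly as $\varepsilon\to0$. Therefore
$$\liminf_{\varepsilon\to0}L_M(\gamma')\ge\log2-0.004>0.994\log2 .$$

Finally, $G_1=\lambda$, so $L_1(\gamma')\to\log2$ as $\varepsilon\to0$. Both claims follow for small $\varepsilon$. ∎

### 4.5 Proof of Theorem 5

**The base procedure.** From the binary digits of $\Phi(X_{i1})$, extract independent uniform variables $V_i$, $U_{ik}$ and $U'_{ik}$ for $k\ge1$. Put $d=\lceil\log^2p\rceil$ and $q=p^{-3(1-\nu)/4}$.

For a sample $S$ of size $k$, let $B(S)$ consist of its $\min(k,d)$ points with the smallest $V_i$. Call $S$ *active* if $\sum_{i\in B(S)}U_{ik}\bmod1$ is at most $q$. With $\theta_S=2\pi\sum_{i\in S}U'_{ik}$, set
$$w_S=\begin{cases}e_3\cos\theta_S+e_4\sin\theta_S&\text{if }S\text{ is active},\\ e_2&\text{otherwise,}\end{cases}$$
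and
$$\widetilde f(x;\mathcal D_S)=x^\top\Big(\sqrt{h(p/k)}\,e_1+\sqrt{1-h(p/k)}\,w_S\Big).$$
The coefficient vector has norm one, so the risk is $\sigma^2+1$.

Writing $\bar w=M^{-1}\sum_jw_{S_j}$, an ensemble has excess risk
$$R-\sigma^2=h(p/k)+(1-h(p/k))\|\bar w\|^2\ \ge\ \max\{h(p/k),\|\bar w\|^2\}.\tag{6}$$
Its prediction error is conditionally Gaussian with bounded variance, so (2) applies. Write $m=n_{\rm tr}$ and fix $\eta\in(0,1)$.

**Lower bound.** Consider two members of size $k$. If $B(S_i)\ne B(S_j)$, the Fact shows that both are active with probability $q^2$. Equality of the two sets requires $B(S_i)\subseteq S_j$, which has probability at most $(k/m)^{\min(k,d)}$.

The grid has $O(p^{1-\nu})$ points. So the probability that some candidate with $k\le(1-\eta)m$ has two active members is at most
$$M^2\big\{O(p^{1-\nu}q^2)+d^2/m+m(1-\eta)^d\big\}\to0 .$$
With at most one active member,
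$$\|\bar w\|^2\ge\frac{(M-1)^2+1}{M^2}\ge\frac12\ge h(\gamma).$$
For $k>(1-\eta)m$, the excess risk is at least $h(p/k)$ by (6). Letting $\eta\to0$ and using continuity of $h$, we get $\min_\xi R(\widehat f^\xi)\ge\sigma^2+h(\gamma)-o_p(1)$.

**Upper bound.** Condition on the $V_i$, and let $B^*$ be the $d$ points of the pool with the smallest $V_i$. Consider the grid sizes with $m-k\le m/(4M^2d)$. Their number is of order $p^{1-\nu}/d$, and $p/k\to\gamma$ uniformly over them. For each such size, define two events:

1. Every member contains $B^*$.
2. Every member omits a point that all the other members contain.

The first fails with probability at most $Md(m-k)/m\le1/4$. For the second, pick a random omitted point of each member. A union bound shows that it fails with probability at most $M^2(m-k)/m\le1/4$.

Suppose both events hold. Then $B(S_j)=B^*$ for every $j$, so all members are active together with probability $q$.

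Their indicator vectors are also linearly independent. Indeed, suppose $\sum_ja_j\mathbf 1_{S_j}=0$. Evaluating at a point of $B^*$ gives $\sum_ja_j=0$. Evaluating at the point omitted only by $S_j$ then gives $a_j=0$. By the Fact, the angles $\theta_{S_j}$ are i.i.d. uniform, and they are independent of activity.

Since $M\ge2$, the average of $M$ independent uniform points on the circle has squared norm at most $\eta$ with some probability $c_\eta>0$. So each of these candidates has $\|\bar w\|^2\le\eta$ with probability at least $qc_\eta/2$.

Given the $V_i$, these events are independent across $k$. Since $qp^{1-\nu}/d\to\infty$, at least one occurs with probability tending to one. By (6),
$$\min_\xi R(\widehat f^\xi)\le\sigma^2+h(\gamma)+\eta+o_p(1).$$
Let $\eta\to0$ and apply (2). ∎
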